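# Nonlinear Steady State Problems under a Resolvent Condition: Polylogarithmic Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study steady states of Lipschitz continuous systems $\dot x=F(x)$ on an invariant affine subspace of dimension $d$. Contractivity is replaced by a weaker, affine similar hypothesis: in some norm, the implicit Euler maps of all timesteps have a common Lipschitz constant $M_0$. The subspace and the norm are unknown. Only bounds are given, for $M_0$, the Lipschitz constant of $F$, the stiffness ratio $\kappa$, and the distortion $\chi$ of the norm. For fixed $d$ and $M_0$, a randomized derivative-free algorithm reduces the residual by a factor $\varepsilon$ with an expected number of $O(\log^{2d+5}(\kappa\chi/\varepsilon))$ evaluations of $F$. Conversely, for every $M_0>1$ and sufficiently small fixed $\varepsilon$, every algorithm needs $\Omega(\log^d\kappa)$ evaluations, even with a known norm and with Jacobians. The results assume exact arithmetic, and the constants grow rapidly with $d$.

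**Keywords:** steady state problems, pseudo-transient continuation, implicit Euler discretization, resolvent condition, dynamical invariants, affine similarity, complexity

**MSC (2020):** 65H10, 65H20, 65L04, 65Y20

**Contents**

1. Introduction
2. Preliminary considerations
3. Implicit Euler steps in a known norm
4. Implicit Euler steps with hidden norm and hidden invariants
5. A lower bound

## 1 Introduction

We ask how much work it takes to solve $F(x)=0$ when the solution is a *steady state* of a stiff system

$$\dot x=F(x),\qquad x(0)=x_0 . \tag{1.1}$$

The standard tool is *pseudo-transient continuation*, which takes linearly implicit Euler steps of growing length; see Kelley and Keyes [13]. Deuflhard [5] identified two features that a theory of this problem should respect. The system may have unknown *dynamical invariants*, which make its Jacobian singular. Moreover, the problem is *affine similar*, so the norm that suits the dynamics need not be the one in which we compute.

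The analysis in [5] accommodates linear invariants. For the norm, it falls back on contractivity in the Euclidean product, with a rate $\nu<0$. This can fail for a system that is contractive in another inner product. When it holds, the guaranteed number of steps grows like a power of $1/|\nu|$.

We show that, in fixed dimension, one can do without the right norm and without contractivity, at a cost polylogarithmic in the stiffness. It suffices that the implicit Euler equation be well conditioned, uniformly in the timestep, in *some* norm. If $d$ is the dimension that remains after the linear invariants are removed, the cost is $O(\log^{2d+5}(\kappa\chi/\varepsilon))$. In particular, the distortion factor $\chi$, called $\operatorname{cond}(T)$ in [5], enters only through its logarithm. Whenever the condition bound $M_0$ exceeds one, we also prove a lower bound $\Omega(\log^d\kappa)$. For such classes the optimal exponent therefore grows linearly with $d$.

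The closest earlier results concern nonexpansive maps in $\ell_p$ norms. Nested bisection needs $O(\log^d(1/\varepsilon))$ evaluations in the maximum norm [18]. Evaluation counts polynomial in both $d$ and $\log(1/\varepsilon)$ were obtained in [3, 11], and polynomial running times are now known; see [4, 8] and the references there. These bounds depend on $d$ far better than ours, but they rely on nonexpansiveness in a norm of prescribed form. Diakonikolas [6] admits resolvents with a Lipschitz constant above one, by a margin that shrinks with the tolerance. For Lipschitz maps without further structure, the cost grows like a power of the inverse tolerance [12]. Recursions over time scales appear in telescopic projective integration [10] and, for separable convex problems, in [14]. We know of no earlier polylogarithmic bound under the resolvent condition used here.

Section 2 describes the problem class. Section 3 constructs a recursive solver for the implicit Euler equation and analyzes it in a known norm. Section 4 turns failures of this solver into information about the hidden norm and subspace, which gives the main result, Theorem 4.3. Section 5 contains the lower bound. No numerical experiments are reported.

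## 2 Preliminary considerations

**Dynamical invariants.** Linear invariants confine (1.1) to an affine subspace $x_0+S\subset\mathbb R^n$. We assume

$$F(x_0+S)\subset S,\qquad \dim S=d , \tag{2.1}$$

where neither $S$ nor $d$ is known. Nothing is assumed about $F$ outside $x_0+S$.

**Lipschitz conditions.** Let $|\cdot|$ be an unknown norm on $S$, scaled so that $|u|\le\|u\|_2\le\chi|u|$. For all $x,z\in x_0+S$ we require

$$|F(x)-F(z)|\le L_1|x-z| \tag{2.2}$$

and the *resolvent condition*

$$|x-z|\le M_0\,\bigl|x-z-\tau\bigl(F(x)-F(z)\bigr)\bigr|\qquad\text{for all }\tau\ge0 . \tag{2.3}$$

Thus the solution of the implicit Euler equation $x-\tau F(x)=y$ depends on $y$ with Lipschitz constant $M_0\ge1$. For linear $F$ this is the classical condition behind fractional powers of operators [15]. A linear change of coordinates transforms $S$ and the norm, but preserves $L_1$ and $M_0$. Hence (2.1)–(2.3) are affine similar.

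**Relation to contractivity.** Suppose that

$$\langle F(x)-F(z),x-z\rangle\le\mu|x-z|^2,\qquad\mu<0, \tag{2.4}$$

in some inner product, for instance the canonical product of [5]. Then (2.3) holds with $M_0=1$. The same is true if $I+F$ is nonexpansive in any norm. Unlike contractivity, the resolvent condition survives relative perturbations of a fixed size, however stiff the system is.

**Lemma 2.1** *Let $0\le\alpha<1/4$ and $\tau\ge0$. Suppose that*

$$|\tilde u|\le|\tilde u-\tau\tilde f|,\qquad |u-\tilde u|\le\alpha|u|,\qquad |f-\tilde f|\le\alpha|\tilde f| .$$

*Then $(1-4\alpha)|u|\le|u-\tau f|$.*

**Proof.** Put $r=|\tilde u-\tau\tilde f|$. Then $r\ge(1-\alpha)|u|$ and $\tau|\tilde f|\le2r$. Hence $|u-\tau f|\ge(1-2\alpha)r-\alpha|u|\ge(1-4\alpha)|u|$. ∎

For example, let $G$ be contractive, and let $\Phi-I$ and $\Psi-I$ have Lipschitz constant $\alpha<1/4$. Then $\Psi\circ G\circ\Phi$ satisfies (2.3). So does every planar field that differs from the rotation $(-x_2,x_1)$ by a term with Lipschitz constant below $1/4$. This includes repelling steady states surrounded by limit cycles.

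**The problem and its cost.** Suppose there is a steady state $x^*\in x_0+S$ with

$$L_1|x^*-x_0|\le\kappa\,|F(x_0)|,\qquad \kappa\ge2 . \tag{2.5}$$

We call $\kappa$ the *stiffness ratio*. Under (2.4), any $\kappa\ge L_1/|\mu|$ will do. Given $x_0,L_1,M_0,\chi,\kappa$ and $\varepsilon$, we seek $x\in x_0+S$ with

$$|F(x)|\le\varepsilon|F(x_0)| . \tag{2.6}$$

We use exact real arithmetic and count evaluations of $F$. Logarithms are to base two.

## 3 Implicit Euler steps in a known norm

In this section $\|\cdot\|$ is the maximum norm on $\mathbb R^m$, and $B(c,s)$ is the cube with center $c$ and radius $s$. We begin with a relative of Lebesgue's covering theorem. Applied to an implicit Euler map, it says that in each coordinate either the position or the increment can be put on a prescribed grid.

**Lemma 3.1** *Let $J:B(p,h)\to\mathbb R^m$ be continuous and let $a,b\in\mathbb R^m$. There is $y\in B(p,h)$ such that $x=J(y)$ and $w=x-y$ satisfy, for every $i$,*

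$$x_i-p_i\in a_i+h\mathbb Z\qquad\text{or}\qquad w_i\in b_i+h\mathbb Z .$$

**Proof.** We may take $p=0$ and shift $b$ by a lattice vector so that $a_i-b_i\in[-h,0]$. Then

$$\phi_i(y)=a_i-b_i+\operatorname{dist}(x_i+w_i-a_i-b_i,\;2h\mathbb Z)$$

defines a continuous map of $B(0,h)$ into itself. Let $y$ be a fixed point, which exists by Brouwer's theorem. Put $u=x_i-a_i$ and $v=w_i-b_i$. Since $y_i=x_i-w_i$, we get $u-v=\pm(u+v-2hl)$ for some integer $l$. Hence $v=hl$ or $u=hl$. ∎

**Working conditions.** The algorithm is designed for fields that satisfy

$$\|F(x)-F(z)\|\le\|x-z\|,\qquad \|x-z\|\le M\|x-z-\tau(F(x)-F(z))\|\quad(\tau\ge0). \tag{3.1}$$

For use in Section 4, we prove the lemmas under a weaker assumption. The field $F$ is defined on a set $D\subset\mathbb R^m$ and satisfies the second inequality there with some constant $M^*\ge M\ge 1$, which may be huge. A *violation* is an attempted evaluation outside $D$, or a pair of points for which (3.1) fails.

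The letters $G,H$ denote fields that differ from $F$ by a constant vector. For each $G$ and $\tau$ we fix an $M^*$-Lipschitz map $J^G_\tau:\mathbb R^m\to\mathbb R^m$ with

$$J^G_\tau(x-\tau G(x))=x\qquad(x\in D).$$

It exists by McShane's theorem [17], applied to each coordinate: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

All timesteps are at most $\bar\tau\ge2$, and $\Lambda\ge2+\log\bar\tau$. We put $A=13M^2$. The letter $K$ denotes computable constants that depend only on $m$ and $M$, and not on $M^*$.

A *halving* for $(G,p,\tau)$ is the computation of a point $x$ with

$$\|x-p-\tau G(x)\|\le\tfrac12\tau\|G(p)\| . \tag{3.2}$$

With $G=F-(p-y)/\tau$, this halves the defect of an approximation $p$ in the equation $x-\tau F(x)=y$. We may assume $G(p)\ne0$.

**The algorithm.** A call of *rank* $k\in\{0,\dots,m\}$ searches the $k$-dimensional faces of a random grid. It uses calls of rank $k-1$ to discard parts of these faces.

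$\mathrm{STEP}_k(G,p,\tau,\rho)$:

1. Put $h=\rho/(50M)$ and $\delta=4h/\tau$. Draw an offset $a$ uniformly from $[0,h]^m$.
2. Take every $q\in p+h\mathbb Z^m$ with $\|q-p\|\le A\rho$ and every set $I$ of $k$ coordinates. Form the face $q+a+[0,h]^I$ and the field $H=G-(q-p)/\tau$.
3. Apply the test below to each face. Split every *undecided* cube into $2^k$ equal subcubes and test these in turn.
4. Return the first *hit*. If all cubes are *discarded*, the call *fails*.

A cube of generation $j\ge0$ has radius $s=2^{-j}h/2$. For $k=0$ the face is a point, and we set $s=\delta$.

*Test of a cube with center $c$ and radius $s$:*

1. If $\|H(c)\|>s+\delta$, discard the cube. Otherwise, if $s\le2\delta$, the point $c$ is a hit. In the remaining case continue.
2. Let $l$ be the largest integer with $2^l<s/\delta$. Put $i_-=-1$ and $i_+=l+1$.
3. While $i_+-i_->1$, put $i=\lfloor(i_-+i_+)/2\rfloor$ and call $\mathrm{STEP}_{k-1}(H,c,2^i,s)$.
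   - If the call fails, put $i_+=i$.
   - If it returns $x$ with $\|x-c\|<4Ms$, put $i_-=i$.
   - If it returns $x$ with $\|x-c\|\ge4Ms$, discard the cube and end the test.
4. If $i_-=l$, the point returned for the timestep $2^l$ is a hit. Otherwise the cube is undecided, and the failed call with timestep $2^{i_+}$ is its *decisive call*.

An inner timestep $t$ used in generation $j$ satisfies

$$1\le t,\qquad 2^jt<\frac{h}{2\delta}=\frac\tau8 . \tag{3.3}$$

So at most $\Lambda$ generations contain undecided cubes, and each has at most $\Lambda$ possible inner timesteps. A test makes at most $2\log\Lambda$ calls.

Every returned point satisfies

$$\|x-p-\tau G(x)\|\le\rho . \tag{3.4}$$

To see this, use induction on the rank. A hit in item 4 has $2^l\|H(x)\|\le5Ms$ and $2^{l+1}\ge s/\delta$. Thus hits of either kind satisfy $\|H(x)\|\le10M\delta$ and $\|x-q\|\le4Mh$. The left side of (3.4) equals $\|x-q-\tau H(x)\|\le44Mh\le\rho$.

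A *run* consists of an *initial call* $\mathrm{STEP}_m(G,p,\tau,\rho)$ with $\rho=\frac12\tau\|G(p)\|$, together with all its inner calls. If it returns a point, it has performed a halving.

**Audits.** To each call $\mathrm{STEP}_k(G,p,\tau,\rho)$ we attach an *audit*, which has no influence on the run. Draw $b$ uniformly from $[0,h]^m$, independently of the run, and put $\lambda=h/\bar\tau$. A *witness* is a point $z$ with

$$\|z-p-\tau G(z)\|\le2h \tag{3.5}$$

such that, for every $i$,

$$\operatorname{dist}(z_i-p_i,\,a_i+h\mathbb Z)\le\lambda\qquad\text{or}\qquad\operatorname{dist}(\tau G_i(z),\,b_i+h\mathbb Z)\le\lambda . \tag{3.6}$$

Coordinates that satisfy the second alternative are called *fast*.

The audit first produces a witness. If the call was issued by a test of generation $j$, the audit then draws a fresh $\xi$ uniformly from $B(0,\rho)$. It puts

$$T=2^j\tau,\qquad y=z-TG(z)+\xi ,$$

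and produces a *probe* $z'$ with $\|z'-TG(z')-y\|\le\rho/M^*$.

The audit is *positive* if there is a violation among its own points and those evaluated in the run. In that case it may be left unfinished. Otherwise it is *negative*. The next two lemmas hold however the witnesses and probes are produced. They also hold for runs that are stopped early.

**Convergence analysis.** A failed call must have many fast coordinates.

**Lemma 3.2** *Consider a call of rank $k$ that is initial or decisive. If it fails and its audit is negative, then $\|z-p\|\le11M^2\rho$, and $z$ has at least $k+1$ fast coordinates.*

**Proof.** For the initial call, and for a decisive call with timestep one, we have $\tau\|G(p)\|\le2\rho$. Then (3.1) and (3.5) give $\|z-p\|\le3M\rho$.

For any other decisive call, the test has found $x$ with $\|x-p-\frac\tau2G(x)\|\le\rho$ and $\|x-p\|<4M\rho$. Hence $\|x-p-\tau G(x)\|\le(2+4M)\rho$, and (3.1) gives $\|z-x\|\le7M^2\rho$. This proves the first claim.

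Suppose that $z$ has at most $k$ fast coordinates, and choose a set $I$ of $k$ coordinates containing them. By (3.6), $z$ lies within $\lambda$ of a face $q+a+[0,h]^I$ with $\|z-q\|\le2h$. Since $\|q-p\|\le A\rho$, this face is searched. By (3.5), its field satisfies $\|H(z)\|\le4h/\tau=\delta$.

All tested radii satisfy $s\ge\min(h/2,\delta)\ge\lambda$. Follow a nested sequence of cubes containing the projection of $z$ onto the face. Each tested member has $\|z-c\|\le s$.

Such a cube is not discarded in item 1, because $\|H(c)\|\le\delta+s$. Nor is it discarded in item 3. Indeed, a point $x$ returned for a timestep $t<s/\delta$ satisfies

$$\|x-z\|\le M\bigl(\|x-c-tH(x)\|+\|c-z\|+t\|H(z)\|\bigr)<3Ms ,$$

so $\|x-c\|<4Ms$. Cubes with $s\le2\delta$ are never undecided. The sequence therefore ends in a hit, contradicting the failure of the call. ∎

The next lemma is the central estimate. A place with $k$ fast coordinates attracts a large volume under a longer implicit Euler step. Such places must be so sparse that a random $k$-dimensional face meets few of them. Averaging over grid translations is a device familiar from geometric measure theory; compare [9].

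**Lemma 3.3** *In a run, let $N_k$ be the number of calls of rank $k$, let $N_k^+$ be the number of these with a positive audit, and let $U_k$ be the number of their undecided cubes. There is a constant $K_0=K_0(m,M)\ge1$ such that, for $1\le k\le m$,*

$$\mathbb E\,U_k\le K\Lambda^2\,\mathbb E N_k+\mathbb E N^+_{k-1}, \tag{3.7}$$

$$\mathbb E N_{k-1}\le K_0\log\Lambda\,\bigl(\Lambda^2\,\mathbb E N_k+\mathbb E N^+_{k-1}\bigr). \tag{3.8}$$

**Proof.** Condition on the history up to the start of a call of rank $k$. Fix $q$, $I$, a generation $j$, one of its $2^{jk}$ cubes, and an inner timestep $t$. Put $r=h/2$, so that $s=2^{-j}r$. The center $c$ of the chosen cube is uniformly distributed in an $m$-dimensional cube of radius $r$. The field $H$ does not depend on the offset.

Let $\mathcal E$ be the event that $\mathrm{STEP}_{k-1}(H,c,t,s)$ is the decisive call of this cube and has a negative audit. We claim that

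$$\mathbb P(\mathcal E)\le K2^{-jk}. \tag{3.9}$$

Let $b,z,\xi,y,z'$ and $T=2^jt$ belong to that audit, and put $h'=s/(50M)$. On $\mathcal E$, Lemma 3.2 gives $\|z-c\|\le11M^2s$, and then (3.5) gives $t\|H(z)\|\le As$. Moreover, $\|z'-z\|\le2Ms$ by (3.1), and $\|J^H_T(y)-z'\|\le s$. Thus $y$ belongs to

$$Y_c=\{\,v:\ \|v-c\|\le2Ar,\ \ \|J^H_T(v)-c\|\le2As\,\}.$$

On $\mathcal E$ there are also at least $k$ fast coordinates. Since $2^j\le\bar\tau$, each of them satisfies

$$\operatorname{dist}\bigl(c_i-y_i,\;2^j(b_i+h'\mathbb Z)\bigr)\le11M^2s+s+h'\le As .$$

Let $Z_{b,c}$ be the set of points for which this distance is at most $As$ in at least $k$ coordinates. The grids involved have spacing $r/(50M)$ and independent uniform offsets. For given $c$, a fixed point therefore lies in $Z_{b,c}$ with probability at most $2^m(100AM\,2^{-j})^k$.

Given $c$, $b$ and $z$, the point $y$ has density at most $(2s)^{-m}$. Consequently

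$$\mathbb P(\mathcal E\mid c)\le(2s)^{-m}\,\mathbb E_b\operatorname{vol}(Y_c\cap Z_{b,c})\le K2^{-jk}s^{-m}\operatorname{vol}Y_c .$$

All the sets $Y_c$ lie in one cube of radius $3Ar$. A point $v$ can belong to $Y_c$ only if $c\in B(J^H_T(v),2As)$. By Fubini's theorem,

$$\mathbb E_c\operatorname{vol}Y_c\le(2r)^{-m}(6Ar)^m(4As)^m=(12A^2s)^m .$$

This proves (3.9).

Now sum over the $2^{jk}$ cubes, at most $\Lambda$ timesteps, at most $\Lambda$ generations, and at most $K$ faces. Per call, the expected number of undecided cubes whose decisive call has a negative audit is at most $K\Lambda^2$. The other undecided cubes of the run number at most $N^+_{k-1}$. This gives (3.7).

The calls of rank $k$ make at most $KN_k+2^mU_k$ tests, and each test makes at most $2\log\Lambda$ calls. This gives (3.8). ∎

**Theorem 3.4** *Let $F:\mathbb R^m\to\mathbb R^m$ satisfy (3.1) for all $x,z$. Then every run performs a halving. Its expected number of evaluations is at most $K(\Lambda^2\log\Lambda)^m$.*

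**Proof.** The map $I-\tau G$ is continuous and injective. Its range is closed by (3.1), and open by invariance of domain. Hence $J^G_\tau$ is its inverse. Probes therefore exist, and witnesses exist by Lemma 3.1; take the lexicographically first. All audits are negative.

The initial call cannot fail, because Lemma 3.2 would give $m+1$ fast coordinates. Since $N_m=1$, (3.8) yields $\mathbb EN_k\le(K_0\Lambda^2\log\Lambda)^{m-k}$. Each test makes one evaluation of its own, so (3.7) and $U_0=0$ complete the proof. ∎

## 4 Implicit Euler steps with hidden norm and hidden invariants

Under the assumptions of Section 2, we do not know coordinates in which (3.1) holds. Any violation will allow us to improve the coordinates. However, a run may fail or take too long without encountering one. We therefore carry out some of the audits.

Throughout this section $\Lambda=2+\log(\bar\tau M^*)$. Every evaluated point is compared with the earlier ones, and the computation is interrupted at the first violation. Checking (3.1) for all $\tau$ amounts to minimizing a convex piecewise linear function of one variable.

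**Lemma 4.1** *An audit can be completed, or a violation found, with an expected number of at most $K\Lambda^2$ halvings. Their timesteps do not exceed that of the initial call. The expectation includes the offset $a$ of the audited call.*

**Proof.** Subdivide $B(p,h)$ dyadically, beginning with the whole cube. For a cube with center $y$ and radius $u$, compute $x$ with

$$\|x-\tau G(x)-y\|\le u/M^* .$$

The defect at the starting point $p$ is at most $h+2\bar\tau\rho$. Keep the cube if $x$ satisfies (3.6) with $4Mu$ in place of $\lambda$. Subdivide only the cubes that are kept, and stop at the first generation with $4Mu\le\lambda$. There are at most $K\Lambda$ generations, and each point costs at most $K\Lambda$ halvings. Any cube kept in the last generation supplies a witness.

Such a cube exists if no violation occurs. In that case the map $x-\tau G(x)\mapsto x$ is $M$-Lipschitz on the computed data. Extend it to an $M$-Lipschitz map on $\mathbb R^m$, and let $\hat y,\hat x,\hat w$ be given by Lemma 3.1 for this extension. For an examined cube containing $\hat y$, we have

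$$\|x-\hat x\|\le2Mu,\qquad\|\tau G(x)-\hat w\|\le4Mu .$$

So this cube is kept.

To count cubes, note that $x$ and $\tau G(x)$ lie within $2u$ of the fixed vectors $J^G_\tau(y)$ and $J^G_\tau(y)-y$. Since $a$ and $b$ are uniform, a given cube is kept with probability at most $(24Mu/h)^m$. Its generation has $(h/u)^m$ cubes. The expected total number of examined cubes is therefore at most $K\Lambda$.

Finally, the probe is obtained from $z$ by $\lceil\log M^*\rceil$ halvings. Its timestep is admissible by (3.3). ∎

**Reduction of the timestep.** To avoid circularity, we pass to shorter steps. Put $\vartheta=1+1/(4M)$ and $r=\tau\|G(p)\|$. Three halvings with timestep $\tau/\vartheta$ give a point $x$ with $\|x-p-(\tau/\vartheta)G(x)\|\le r/8$. Unless the pair $x,p$ is a violation, $\|x-p\|\le9Mr/8$, and hence

$$\|x-p-\tau G(x)\|\le\vartheta\,\frac r8+(\vartheta-1)\|x-p\|\le\frac{14}{32}\,r .$$

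So one halving reduces to three with a timestep shorter by the factor $\vartheta$. We use this reduction for all halvings inside an audit. Let $\Gamma=K\Lambda^2\ge1$ bound the expected number of the resulting shorter halvings.

**Capped runs and spot checks.** Put

$$W_k=\lceil4mK_0\Lambda^2\log\Lambda\rceil^{\,m-k}.$$

A *capped run* is aborted when it starts its $W_k$-th call of some rank $k<m$. Since $U_k\le N_{k-1}$, it makes at most $W=K(\Lambda^2\log\Lambda)^m$ evaluations.

A *spot check* performs one fresh capped run. It independently chooses $k$ uniformly from $\{0,\dots,m\}$, and then $i$ uniformly from $\{1,\dots,W_k\}$. It audits the $i$-th call of rank $k$, if there is one.

$\mathrm{HALVE}(G,p,\tau)$:

1. If $\tau\le1/2$, evaluate $G$ at $x=p+\tau G(p)$ and return $x$.
2. Otherwise perform up to $R=\lceil\log(8\Gamma)\rceil$ capped runs. If one of them returns a point, return it.
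3. Perform a spot check, using HALVE for its shorter halvings, and go back to item 2.

In item 1, either (3.2) holds or the pair $x,p$ violates the first inequality of (3.1).

**Convergence analysis.** Put

$$\zeta=\frac1{4(m+1)K_0\log\Lambda},\qquad C_1=2RW,\qquad C_2=\frac{2\Gamma C_1}{\zeta}.$$

**Lemma 4.2** *Let $\tau\le\vartheta^j/2$ with an integer $j\ge0$. Given any previous history, HALVE almost surely performs a halving or finds a violation. If $P$ is the probability of the latter, its expected number of evaluations is at most $C_1+jC_2P$.*

**Proof.** We use induction on $j$. The case $\tau\le1/2$ is clear. Otherwise all nested calls of HALVE have timesteps at most $\vartheta^{j-1}/2$.

Let $\eta$ be the expected number of spot checks made in item 3. At most one nested call ends in a violation. The induction hypothesis therefore bounds the expected cost by

$$RW+\eta\bigl((R+1)W+\Gamma C_1\bigr)+(j-1)C_2P\le\tfrac12C_1+2\eta\Gamma C_1+(j-1)C_2P . \tag{4.1}$$

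Let $\pi$ be the success probability of a capped run considered in isolation. Comparisons with earlier points can only bring a violation forward.

If $\pi\ge1/2$, then $\eta\le2^{1-R}\le1/(4\Gamma)$, and (4.1) gives the claim.

Now let $\pi<1/2$, and put $p_k=\mathbb EN_k^+/W_k$. By (3.8) and Markov's inequality, the run is aborted at rank $k<m$ with probability at most $1/(4m)+K_0p_k\log\Lambda$. If it is neither aborted nor successful, then the audit of its initial call is positive, by Lemma 3.2 or because a violation stopped the run. Hence

$$\tfrac12<1-\pi\le\tfrac14+K_0\log\Lambda\sum_{k=0}^mp_k .$$

A spot check thus finds a violation with probability at least $\sum_kp_k/(m+1)\ge\zeta$. It follows that $\eta\le P/\zeta$, and (4.1) again gives the claim. In both cases the expected cost is finite, so HALVE ends almost surely. ∎

It remains to use the violations. We do this by the determinant-doubling exchange known from barycentric spanners [1].

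**Theorem 4.3** *Assume (2.1)–(2.3), with $L_1,M_0,\chi$ given and with $S$, $d$ and the norm unknown. Let $0<\varepsilon\le1/2$. There are randomized algorithms, evaluating $F$ only on $x_0+S$, with the following properties. The constant $C$ depends only on $d$ and $M_0$.*

*(a) For any given $\tau>0$, the first returns $x\in x_0+S$ with*

$$|x-x_0-\tau F(x)|\le\varepsilon\tau|F(x_0)| .$$

*Its expected number of evaluations is at most $C\log^{2d+5}\bigl((2+L_1\tau)\chi/\varepsilon\bigr)$.*

*(b) If (2.5) holds with given $\kappa$, the second returns $x\in x_0+S$ satisfying (2.6). Its expected number of evaluations is at most*

$$C\log^{2d+5}(\kappa\chi/\varepsilon).$$

*For fixed $d$ and $M_0$, the remaining arithmetic work is polynomial in $n$ and in the number of evaluations.*

**Proof.** Assume $x_0=0$ and $F(0)\neq0$. We maintain a *frame* $e_1,\dots,e_m\in S$ with $|e_i|\le1$, whose parallelepiped has Euclidean volume at least one. Initially $m=1$ and $e_1=F(0)/\|F(0)\|_2$.

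Let $V$ be the span of the frame, and let $\|u\|$ be the largest absolute coefficient of $u\in V$. Since $\|e_i\|_2\le\chi$, the triangle inequality and Cramer's rule give

$$|u|\le m\|u\|,\qquad\|u\|\le\chi^m|u| .$$

Rescale time so that $2mL_1=1$. Then the weak assumption of Section 3 holds with

$$D=\{x\in V:F(x)\in V\},\qquad M=2mM_0,\qquad M^*=\chi^mM .$$

For $\bar\tau$ take the larger of $2$ and the rescaled timestep.

A *phase* starts at $x_0$ and applies HALVE $\lceil\log(m\chi^m/\varepsilon)\rceil$ times to the equation $x-\tau F(x)=x_0$. If it finishes, its result satisfies (a). If it finds a violation, we update the frame and start a new phase. There are three cases, in which $\Delta x$ and $\Delta F$ denote the differences for the offending pair.

- If some $F(x)\notin V$, append its component orthogonal to $V$, normalized to Euclidean length one. This vector lies in $S$, and the volume is unchanged.
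- If $\|\Delta F\|>\|\Delta x\|$, put $e=2\Delta F/\|\Delta x\|$.
- If $\|\Delta x\|>M\|\Delta x-t\Delta F\|$ for some $t\ge0$, put $e=2\Delta x/(M\|\Delta x-t\Delta F\|)$.

In the last two cases $\|e\|>2$, whereas $|e|\le1$ by (2.2) or (2.3). Exchange $e$ for the frame vector at which it has its largest coefficient. This more than doubles the volume. The volume never exceeds $\chi^d$, so there are at most $d+d\log\chi$ phases.

Put $\Lambda_0=\log((2+L_1\tau)\chi/\varepsilon)$. The quantity $\Lambda$, the depth $j$ in Lemma 4.2, the number of halvings per phase, and the number of phases are all at most $C\Lambda_0$. A phase contains at most one violation. By Lemma 4.2, its expected cost is at most

$$C\Lambda_0(C_1+C_2)\le C\Lambda_0^{2d+3}(\log\Lambda_0)^{d+2}.$$

Summation over the phases proves (a).

For (b), return to the original time scale and put $r=\kappa|F(x_0)|/L_1$. Apply (a) with $\tau=4M_0\kappa/(\varepsilon L_1)$ and tolerance $\varepsilon/(4M_0)$. The defect is then at most $r$. By (2.3) and (2.5), $|x-x^*|\le2M_0r$. Therefore

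$$\tau|F(x)|\le|x-x_0|+r\le4M_0r ,$$

which is (2.6).

The remaining work consists of grid bookkeeping, linear algebra in the frame, and pairwise comparisons. ∎

## 5 A lower bound

We now show that the exponent must grow linearly with $d$ whenever $M_0>1$. In the fields below, the drift of each variable is visible only where all faster variables are nearly at rest. Concealing one binary search behind another is the idea of the herringbone constructions for Tarski fixed points [7]; see also [2, 16]. Under the resolvent condition, every additional coordinate can carry one more level.

**The hard problems.** Let $n=d$, use the maximum norm, and take $x_0=(-1,\dots,-1)$. For a large integer $N$ put

$$\alpha=\min\Bigl(2^{-d},\frac{1-1/M_0}{12}\Bigr),\qquad\sigma=16^{-N},\qquad h_i=\sigma^{2i},\qquad r_i=\sigma^{2i+1},\qquad\beta=r_d .$$

For $i=1,\dots,d$, assign independent values, uniform in $[0,\alpha h_i/d]$, to the nodes of $h_i\mathbb Z^{i-1}$. Let $\gamma_i$ be their multilinear interpolant. It is $\alpha$-Lipschitz, and $\gamma_1$ is a constant. Starting from $\beta_d=\beta$, define

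$$w_i=x_i-\gamma_i(x_1,\dots,x_{i-1}),\qquad F_i=-\max\bigl(-\beta_i,\min(w_i,\beta_i)\bigr),\qquad\beta_{i-1}=\alpha(\beta_i-|F_i|). \tag{5.1}$$

Note that $0\le\beta_i\le\alpha^{d-i}\beta$.

**Lemma 5.1** *The field (5.1) satisfies (2.2) with $L_1=2$, (2.3) with the given $M_0$, and (2.5) with $\kappa=4/\beta$. Its steady state is globally attractive. If $\|F(x)\|\le(\alpha/2)^d\|F(x_0)\|$, then $|w_i(x)|\le\beta$ for all $i$.*

**Proof.** For differences between two points, $\|\Delta w-\Delta x\|\le\alpha\|\Delta x\|$. Downward induction gives $|\Delta\beta_i|\le2\alpha\|\Delta F\|$. Thus

$$\Delta F=-\Theta\Delta w+e,$$

where $\Theta$ is diagonal with entries in $[0,1]$ and $\|e\|\le2\alpha\|\Delta F\|$. It follows that $\|e\|\le3\alpha\|\Theta\Delta w\|$, which gives $L_1=2$. Since $\|\Delta w\|\le\|(I+\tau\Theta)\Delta w\|$, Lemma 2.1 with parameter $3\alpha$ gives (2.3).

The point $x^*$ defined by $w=0$ is a steady state in $[0,1]^d$, and $\|F(x_0)\|=\beta$. This gives (2.5).

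Put $\ell_i=(\alpha/2)^{d-i}\beta$. If $\beta_i\ge\ell_i$ and $|F_i|\le\ell_i/2$, then $F_i=-w_i$ and $\beta_{i-1}\ge\ell_{i-1}$. Downward induction proves the last assertion of the lemma.

Along a trajectory we have, almost everywhere,

$$|\dot w_i-F_i|\le\alpha\max_{j<i}|F_j|\le\alpha^{d-i+2}\beta\le\ell_i/4 .$$

Once $\beta_i\ge\ell_i$ holds permanently, $|w_i|$ decreases with speed at least $\ell_i/4$ whenever it exceeds $\ell_i/2$. By the same induction, eventually $F=-w$. From then on $\|\dot w+w\|\le\alpha\|w\|$. Hence $w\to0$ and $x\to x^*$. ∎

**Theorem 5.2** *Let $d\ge1$ and $M_0>1$. There are constants $c,\varepsilon_0>0$ such that the following holds for all sufficiently large $\kappa$. Consider the problems of Section 2 with $S=\mathbb R^d$, the maximum norm, $L_1=2$, and a globally attractive steady state. Suppose a randomized algorithm achieves (2.6) with $\varepsilon=\varepsilon_0$, with probability at least $1/2$ on each of them. Then on some problem its expected number of evaluations is at least $c\log^d\kappa$. This remains true if each evaluation reveals the germ of $F$ at the point, and hence all derivatives that exist there.*

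**Proof.** Take $\varepsilon_0=(\alpha/2)^d$, and let $N$ be maximal with $4/\beta\le\kappa$. Then $N$ is of order $\log\kappa$. Consider a deterministic algorithm that makes at most $Q=N^d$ queries to the random field (5.1), its output being one of them. We show that it succeeds with probability at most $d\,3^{-N}$. The theorem then follows by truncating a randomized algorithm with Markov's inequality and fixing its random choices.

Call a point *$i$-active* if $|w_j|\le\beta$ for all $j>i$. By Lemma 5.1, success requires a $0$-active query. Project the $i$-active queries onto the first $i$ coordinates, and let $Z_i$ be the least number of sets of diameter at most $r_i$ that cover the projections. Then $Z_d\le N^d$, and success requires $Z_0\ge1$. It suffices to prove

$$\mathbb P\bigl(Z_i\le N^i,\ Z_{i-1}\ge N^{i-1}\bigr)\le3^{-N}\qquad(1\le i\le d). \tag{5.2}$$

Fix all $\gamma_j$ with $j\ne i$. By (5.1), the germ of $F$ at $x$ depends on $\gamma_i$ as follows.

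- If $x$ is not $i$-active, it does not depend on $\gamma_i$.
- If $|w_i(x)|>\beta$, it depends only on the sign of $w_i(x)$.
- In every case, it depends only on nodes within $h_i$ of $(x_1,\dots,x_{i-1})$.

Go through the $i$-active queries in order. Call one a *leader* if its first $i$ coordinates are at distance greater than $r_i$ from those of every earlier leader. Attach each $i$-active query to the first leader within distance $r_i$, possibly itself. There are at most $Z_i$ leaders.

Mark a leader $+$ if $w_i>3r_i$, mark it $-$ if $w_i<-3r_i$, and mark it $0$ otherwise. A query attached to a leader marked $\pm$ has $|w_i|>r_i\ge\beta$, with the sign of the mark. Hence every $(i-1)$-active query is attached to a $0$-leader.

Call a $0$-leader *fresh* if its first $i-1$ coordinates are at distance greater than $3h_i$ from those of every earlier $0$-leader. In these coordinates, each $(i-1)$-active query lies within $r_i+3Qh_i\le4Qh_i$ of a fresh leader. For large $N$ we have $8Qh_i\le r_{i-1}$. So there are at least $Z_{i-1}$ fresh leaders.

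Now fix a word in $\{+,-,0\}^{N^i}$. Simulate the algorithm, taking the marks from this word and stopping if more marks are needed. Answer queries attached to a leader marked $\pm$ from that sign. For a query attached to a $0$-leader, read the nodes of $\gamma_i$ within distance $h_i$.

When a fresh leader appears, its position is determined by the nodes read so far. These lie within $2h_i$ of earlier $0$-leaders. The node nearest to the fresh leader is therefore unread, and its interpolation weight is at least $2^{-d}$. The conditional probability that this leader really satisfies $|w_i|\le3r_i$ is at most

$$\frac{6r_i}{2^{-d}\alpha h_i/d}=\frac{6d\,2^d}{\alpha}\,16^{-N}\le9^{-N}$$

for large $N$. This event is decided by the nodes read at that query. Hence the probability that $N^{i-1}$ fresh leaders appear and the first $N^{i-1}$ all satisfy the inequality is at most $9^{-N^i}$.

On the event in (5.2), the simulation for some word reproduces the true computation, and so has this property. Summation over the $3^{N^i}$ words gives the bound $3^{-N^i}\le3^{-N}$. ∎

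## Conclusion

For Lipschitz systems of fixed dimension, a uniform resolvent bound suffices to compute steady states, and implicit Euler steps of any length, at a cost polylogarithmic in the stiffness. The norm and the linear invariants can be learned during the computation, as far as they are needed.

For $M_0>1$, a small fixed tolerance and the maximum norm, Theorems 3.4 and 5.2 place the optimal exponent of $\log\kappa$ between $d$ and $2d$. With hidden norm and subspace, our upper exponent is $2d+5$. The exact exponent remains open, as does the existence of a deterministic algorithm with comparable cost. The lower bound does not apply to $M_0=1$. The constants in the upper bound are far too large for discretized PDEs, so the method is not a practical replacement for pseudo-transient continuation there.
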